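\documentclass[11pt]{article}

\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rgf}{R_{\mathrm{gf}}}

\title{On the Benefit and the Price of Early Stopping\\ for Least Squares Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sonthalia, Lok and Rebrova proved that early stopping of gradient descent is beneficial for least squares regression with a spherical prior, whatever the spectrum of the data, and gave a lower bound on the stopped risk. We determine how large the benefit is and how close to that bound one can get. Let $L\ge1$ be the signal-to-noise ratio of the top eigendirection. We show that, with small steps, the worst-case fraction of the gain of optimal ridge regression that early stopping recovers is $L^{(5-\log_2 L)/2}$, up to absolute constants. Larger stable steps cost a power of $L$. We then show that the worst-case ratio between the optimally stopped risk of gradient flow and the optimal ridge risk lies between $1.074$ and $1.075$. This improves the known upper bound $1.0786$, and it extends to discrete schedules. We also prove that constant learning rates are optimal among stable schedules. Finally, the best $k$ real step sizes fixed in advance have worst-case ratio $C_*+\Theta(1/k+L/k^2)$ for $L\ge13$, where $C_*\approx1.0786$.
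\end{abstract}

\section{Introduction}

Stopping gradient descent before it converges is one of the cheapest ways to regularize a model. For least squares regression, Sonthalia, Lok and Rebrova~\cite[Theorems 8--10]{SLR} gave sufficient conditions for this to lower the Bayes risk, and for it not to. Their results allow arbitrary features, an arbitrary test covariance, a ridge penalty and non-constant learning rates. Their early stopping theorem has two conclusions: the risk is eventually non-decreasing, and it never falls below an explicit value $R^*$, which is the risk of optimally tuned ridge regression. This leaves three questions: (a) \emph{How much risk does early stopping remove?} (b) \emph{How close to $R^*$ does it get, and at what time?} (c) \emph{Which learning rate schedule is best?}

The argument in~\cite{SLR} determines the sign of a derivative, so it does not address (a), and we know of no earlier sharp answer for arbitrary spectra. For (b), Ali, Kolter and Tibshirani~\cite[Theorem 3]{AKT} bounded the risk of optimally stopped gradient flow by $1.2147R^*$. Sheng and Ali~\cite[Lemma 2]{SA} lowered the constant to $1.0786$ for the estimation risk, and noted that their method cannot give less. The stopping time proposed in~\cite{SLR} is a heuristic. Question (c) is posed there as future work.

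In this paper we address all three questions in the setting of~\cite{SLR}, without their assumption that the schedule has a differentiable extension. Specifically:
\begin{enumerate}
\item \textbf{The size of the benefit.}
Let $R_\infty$ be the risk at convergence. Our main result (Theorem~\ref{thm:main}) shows that early stopping removes at least an explicit fraction of $R_\infty-R^*$, for all features and test covariances. For small steps this fraction is of order $L^{(5-\log_2L)/2}$, and this is optimal up to an absolute constant. We also turn the conditions of~\cite{SLR} into equivalences that involve a single eigenvalue (Proposition~\ref{prop:criterion}).

\item \textbf{A matching upper bound on the stopped risk.}
There are two stopping times, independent of the data, one of which always has risk at most $1.075R^*$, up to an explicit discretization term. The constant cannot be replaced by $1.074$ (Theorem~\ref{thm:two}).

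\item \textbf{Constant learning rates are optimal.}
Any $k$ stable steps can be replaced by $k$ equal steps without increasing the risk in any eigendirection (Theorem~\ref{thm:constant}).

\item \textbf{The limits of large and negative steps.}
We find the minimax risk ratio over all real schedules of length $k$, including the order of its second term (Theorem~\ref{thm:minimax}).
\end{enumerate}

\subsection{Related works}

\paragraph{When early stopping helps.}
Stark and Steinerberger~\cite{SS} and Sonthalia et al.~\cite{SLR} show that a strong ridge penalty removes the benefit of early stopping. Boncoraglio and Zdeborov\'a~\cite{BZ} give a phase diagram for kernel gradient flow under label noise. The best time for a single eigendirection appears in~\cite{ASS}. Richards, Dobriban and Rebeschini~\cite{RDR} observe, for constant steps, that this time decreases with the eigenvalue. We use the same monotonicity below.

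\paragraph{Comparisons with ridge regression.}
The closest works are~\cite{AKT,SA}. Both compare the two risks eigendirection by eigendirection at one fixed time. We keep this comparison but average it over several times, which is what allows us to pass $1.0786$. Finite tuning grids are compared in~\cite{RDR}. Wu et al.~\cite{Wu} show that gradient descent is within a constant factor of ridge regression for anisotropic signals. Their result needs a subgaussian random design, and its constant is not explicit. Lecoiu, Mukherjee and Sur~\cite{LMS} show that early stopped gradient descent is suboptimal among spectral estimators in their model.

\paragraph{Other related works.}
Ridge regression is the mean of gradient flow over an exponential time~\cite{Tib,Jol}. Those works average iterates, whereas we average risks in order to select one iterate. The random time in the proof of Theorem~\ref{thm:main} has the law of a Poissonian exponential functional, studied by Bertoin, Biane and Yor~\cite{BBY}. The long steps in Theorem~\ref{thm:minimax} come from a classical Chebyshev-type polynomial; see~\cite{Young,EHN}, and~\cite{VY} for related schedules.

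\subsection{Setup and preliminaries}

Fix a feature matrix $X\in\mathbb{R}^{n\times p}$ of rank $r\ge1$, and let $y=X\beta_*+\varepsilon$. Write $n^{-1}X^TX=V\operatorname{diag}(\lambda_1,\dots,\lambda_p)V^T$, with $V$ orthogonal and $\lambda_1\ge\dots\ge\lambda_p$. All expectations are conditional on $X$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
For some $\sigma,\tau>0$, we have $\E[\beta_*\beta_*^T]=\sigma^2I$, $\E[\varepsilon\mid\beta_*]=0$ and $\E[\varepsilon\varepsilon^T\mid\beta_*]=\tau^2I$.
\end{assumption}

Gradient descent with ridge parameter $\mu\ge0$ and learning rates $\{\eta_k\}_{k\ge1}$ is
\[
\beta_0=0,\qquad \beta_k=\beta_{k-1}-\frac{\eta_k}{n}X^T(X\beta_{k-1}-y)-\eta_k\mu\beta_{k-1}.
\]
When $\mu=0$, any other initialization with a spherical prior on $\beta_*-\beta_0$ reduces to this one by translation. Given a nonzero positive semidefinite test covariance $\Sigma$, the \emph{Bayes excess risk} is $R_B(\beta)=\E[(\beta-\beta_*)^T\Sigma(\beta-\beta_*)]$. Put $P=V^T\Sigma V$.

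The optimal ridge parameter is $\mu^*=\tau^2/(n\sigma^2)$. Early stopping with stable steps does not help when $\mu\ge\mu^*$~\cite[Theorem 10]{SLR}, so we assume $\mu<\mu^*$. We rescale the eigenvalues and the steps by $\nu=\mu^*-\mu$:
\[
u_j=\frac{\lambda_j+\mu}{\nu},\qquad h_i=\nu\eta_i,\qquad s_k=\sum_{i\le k}h_i,\qquad \Phi_k(u)=\prod_{i\le k}(1-h_iu).
\]
Let $L$ be an upper bound on $u_1$, for example $L=u_1$. If $\mu=0$, then $u_1=n\lambda_1\sigma^2/\tau^2$ is the signal-to-noise ratio of the top eigendirection. We call a schedule \emph{stable} if $0\le h_iL\le1$ for all $i$. For $L=u_1$, this is the condition $\eta_i\le(\lambda_1+\mu)^{-1}$ of~\cite{SLR}.

We write $\Rgf(t)$ for the Bayes excess risk of gradient flow on the same loss at time $t/\nu$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. In examples we keep $\mu^*$ fixed and choose the dimensions freely.

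\section{Exact risk and the best schedule}

We first write the risk as $R^*$ plus a sum of squares. This is a rearrangement of the formulas in~\cite{AKT,RDR,SLR}. Define
\[
\rho_j=\frac{\sigma^2\mu^*P_{jj}}{\lambda_j+\mu^*},\qquad R^*=\sum_{j\le p}\rho_j,\qquad a_j=\frac{\rho_j\lambda_j}{\mu^*u_j^2}\quad(j\le r),\qquad R_\infty=R^*+\sum_{j\le r}a_j.
\]

\begin{proposition}[Risk]\label{prop:risk}
For arbitrary real learning rates,
\begin{equation}\label{eq:risk}
R_B(\beta_k)=R^*+\sum_{j\le r}a_j\bigl((1+u_j)\Phi_k(u_j)-1\bigr)^2.
\end{equation}
The same formula gives $\Rgf(t)$ if $\Phi_k(u)$ is replaced by $e^{-tu}$. Moreover, $a_j\le(1-\mu/\mu^*)\rho_j/u_j$, with equality if $\mu=0$.
\end{proposition}

\begin{proof}
Let $\tilde\beta_*=V^T\beta_*$ and $\zeta=n^{-1}V^TX^T\varepsilon$. By induction on $k$, the $j$th coordinate of $V^T\beta_k$ is $g_j(\lambda_j\tilde\beta_{*j}+\zeta_j)$, where $g_j=(1-\Phi_k(u_j))/(\lambda_j+\mu)$ for $j\le r$ and $g_j=0$ otherwise. Solving the linear differential equation gives the same expression for the flow. The variables $\tilde\beta_{*1},\dots,\tilde\beta_{*p},\zeta_1,\dots,\zeta_p$ are orthogonal in mean square, and $\E\zeta_j^2=\sigma^2\mu^*\lambda_j$. Hence
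\[
R_B(\beta_k)=\sigma^2\sum_jP_{jj}\bigl[(g_j\lambda_j-1)^2+g_j^2\mu^*\lambda_j\bigr]
=\sum_j\rho_j\Bigl[1+\frac{\lambda_j}{\mu^*}\bigl(g_j(\lambda_j+\mu^*)-1\bigr)^2\Bigr].
\]
For $j\le r$, the identity $\lambda_j+\mu^*=\nu(1+u_j)$ gives $g_j(\lambda_j+\mu^*)-1=(1-(1+u_j)\Phi_k(u_j))/u_j$. The last claim follows from $\lambda_j=\nu u_j-\mu$.
\end{proof}

Taking $g_j=(\lambda_j+\mu^*)^{-1}$ in this calculation identifies $R^*$ as the optimal ridge risk. It is the lower bound in~\cite[Theorem 8]{SLR}. Likewise, $R_\infty$ is the risk of the minimum norm minimizer of the training loss, and $R_B(\beta_k)\to R_\infty$ for every stable schedule with $\sum_i\eta_i=\infty$. By taking $X$ and $\Sigma$ diagonal, we can prescribe any eigenvalues and any nonnegative weights $a_j$.

According to~\eqref{eq:risk}, the ideal filter is $1/(1+u)$. This function is log-convex, while the filter of a stable schedule is log-concave. The mismatch determines the best schedule.

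\begin{theorem}[Constant learning rates are optimal]\label{thm:constant}
Let $h_1,\dots,h_k$ be stable. There are $h\in[0,\max_ih_i]$ and $t\in[0,1]$, depending only on $h_1,\dots,h_k$ and $L$, with the following property. For every $X$ with $u_1\le L$ and every $\Sigma$, both $\Rgf(t)$ and the risk after $k$ steps of constant size $h/\nu$ are at most $R_B(\beta_k)$.
\end{theorem}

\begin{proof}
For $0<u\le L$, put
\[
\alpha(u)=\frac{1-\Phi_k(u)^{1/k}}{u},\qquad \alpha^*(u)=\frac{1-(1+u)^{-1/k}}{u}.
\]
A geometric mean of nonnegative affine functions is concave, so $\alpha$ is non-decreasing. Since $(1+u)^{-1/k}$ is convex, $\alpha^*$ is non-increasing. Let $h=\sup_u\min\{\alpha(u),\alpha^*(u)\}$. As $0\le\alpha\le\max_ih_i$, the same bounds hold for $h$.

For any $u$ and $u'$ we have $\min\{\alpha(u'),\alpha^*(u')\}\le\max\{\alpha(u),\alpha^*(u)\}$: use $\alpha$ if $u'\le u$, and $\alpha^*$ otherwise. Thus $h$ lies between $\alpha(u)$ and $\alpha^*(u)$ for every $u$. Equivalently, $(1-hu)^k$ lies between $\Phi_k(u)$ and $1/(1+u)$, so no term of~\eqref{eq:risk} increases.

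For the flow, repeat the argument with the non-decreasing function $\alpha(u)=-u^{-1}\log\Phi_k(u)\in[0,\infty]$ and the decreasing function $\alpha^*(u)=u^{-1}\log(1+u)\le1$.
\end{proof}

\section{How much do we gain by stopping early?}

Write $v_k(u)=(1+u)\Phi_k(u)$, and for a stable schedule let $v_\infty(u)=\lim_kv_k(u)$. We first decide when there is a strict gain, and then measure it.

\subsection{Is there any gain?}

We call early stopping \emph{beneficial} if $R_B(\beta_k)<\lim_lR_B(\beta_l)$ for some $k$. In this subsection we consider only those $\Sigma$ for which some $a_j$ is positive, since otherwise the risk is constant. In our notation, the two conditions of~\cite{SLR} are that $v_\infty(u_j)<1$ for all $j\le r$, and that $v_\infty(u_j)\ge1$ for all $j\le r$.

\begin{proposition}[Exact criteria]\label{prop:criterion}
Suppose that $0<h_iL<1$ for all $i$.
\begin{enumerate}
\item[(a)] Early stopping is beneficial for every $\Sigma$ if and only if $v_\infty(u_r)<1$.
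\item[(b)] It is beneficial for no $\Sigma$ if and only if $v_\infty(u_1)\ge1$.
\item[(c)] If $\mu=0$, it is beneficial for every $X$ with $u_1\le L$ and every $\Sigma$ if and only if $\sum_i\eta_i\ge1/\mu^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $0<u\le L$, the sequence $v_k(u)$ is strictly decreasing. Also, $\log v_k$ is concave in $u$ and vanishes at zero. Hence $v_k(u)\le1$ implies $v_k(u')\le1$ for $u\le u'\le L$.

If $v_\infty(u_r)<1$, then at some time $T$ we have $v_T(u_j)\le1$ for all $j\le r$, and~\eqref{eq:risk} increases strictly from then on. If $v_\infty(u_1)\ge1$, then $v_k(u_j)>1$ for all $k$ and all $j\le r$, so~\eqref{eq:risk} decreases. The converses in (a) and (b) follow by taking $\Sigma$ to be the projection onto the $r$th and the first eigenvector, respectively.

For (c), let $s=\sum_ih_i=\mu^*\sum_i\eta_i$. If $s\ge1$, then $v_\infty(u)\le(1+u)e^{-u}<1$. If $s<1$, then $v_\infty(u)\ge(1+u)(1-su)>1$ for small $u>0$.
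\end{proof}

\subsection{The size of the gain}

No iterate can improve on the converged solution by more than $R_\infty-R^*$. The fraction of this amount that is guaranteed is governed by the reciprocal of a $q$-Pochhammer symbol,
\begin{equation}\label{eq:gamma}
\gamma(L)=\prod_{j\ge3}\bigl(1+2^{-j}L\bigr)^{-1}=\frac{1}{(-L/8;\,1/2)_\infty}.
\end{equation}
Lemma~\ref{lem:gamma} in Appendix~\ref{app:gamma} shows that $\gamma(L)\asymp L^{(5-\log_2L)/2}$ for $L\ge1$.

\begin{theorem}[Sharp benefit of early stopping]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Let $X$ and $\Sigma$ be arbitrary, with $u_1\le L$. Suppose that $\sum_i\eta_i=\infty$ and $0\le h_iL\le\theta<1$ for all $i$. Put $\xi=(1-\theta)^{-2}-1$. Then there is a finite $k$ such that
\begin{equation}\label{eq:main}
R_\infty-R_B(\beta_k)\ \ge\ \tfrac15\,(4+4L)^{-2\xi}\,\gamma(L)\,(R_\infty-R^*).
\end{equation}
For gradient flow, the same bound holds at some finite time with $\xi=0$.
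\item[(b)] Let $L>1$ and $\mu\le\mu^*/2$. There is an $X$ with $u_1=L$ such that, for $\Sigma=I$, every stable schedule and every $k$,
\[
R_\infty-R_B(\beta_k)\ \le\ 60\,\gamma(L)\,(R_\infty-R^*).
\]
The same bound holds for gradient flow at every time.
\end{enumerate}
\end{theorem}

Thus the two bounds match up to an absolute constant for gradient flow, and whenever $\theta\le1/\log(4+4L)$. Both rest on the following form of~\eqref{eq:risk}:
\begin{equation}\label{eq:gain}
R_\infty-R_B(\beta_k)=\sum_{j\le r}a_jG_k(u_j),\qquad G_k(u)=(1+u)\bigl[2\Phi_k(u)-(1+u)\Phi_k(u)^2\bigr].
\end{equation}
For the flow, squaring the filter is the same as doubling $u$. We therefore use a random time whose Laplace transform satisfies a doubling equation in (a), and a spectrum of ratio two in (b).

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $Z=\sum_{j\ge2}2^{-j}Z_j$, where the $Z_j$ are independent exponential variables of mean one. Then $Z$ is finite almost surely, and $M(u):=\E e^{-uZ}=\prod_{j\ge2}(1+2^{-j}u)^{-1}$ satisfies
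\begin{equation}\label{eq:doubling}
M(2u)=\frac{M(u)}{1+u/2},\qquad M(u)=\frac{\gamma(u)}{1+u/4}.
\end{equation}
Put $\omega=\theta/(1-\theta)$, $\ell=\log_2(2+2L)$ and $s=(\omega\ell+1)/L$. Let $k_0$ be the first index with $s_{k_0}\ge s$, and let $K$ be the first index with $s_K\ge s_{k_0}+Z$. Both are finite, and each overshoot is at most $\theta/L$.

Fix $u\in(0,L]$ and put $\delta=\omega u/L$. The inequalities $e^{-z/(1-z)}\le1-z\le e^{-z}$ for $z\in[0,1)$ give
\[
e^{-(1+\delta)h_iu}\le1-h_iu\le e^{-h_iu}.
\]
Write $\Phi_K(u)=\Phi_{k_0}(u)\Psi$. Since $(1+\omega)\theta=\omega$, the deterministic factor satisfies
\begin{equation}\label{eq:burn}
e^{-(1+\omega)(\omega\ell+1)-\omega}\le\Phi_{k_0}(u)\le e^{-\delta\ell-u/L}.
\end{equation}
The random factor satisfies $e^{-(1+\delta)uZ-\delta}\le\Psi\le e^{-uZ}$, because $(1+\delta)u\theta/L\le\delta$. By Lemma~\ref{lem:gamma}(c),
\[
\E\Psi\ge e^{-\delta}M((1+\delta)u)\ge e^{-\delta\ell}M(u),\qquad \E\Psi^2\le M(2u).
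\]
Combining these bounds with~\eqref{eq:doubling} and the upper bound in~\eqref{eq:burn}, we obtain
\[
\E G_K(u)\ge\Phi_{k_0}(u)\,e^{-\delta\ell}\,Q(u),\qquad Q(u)=(1+u)M(u)\Bigl[2-\frac{1+u}{1+u/2}\,e^{-u/L}\Bigr].
\]
The bracket is at least $2/(2+u)$. It is also at least $2(1-e^{-u/L})\ge u/L$. If $u\le8$, the first bound gives
\[
Q(u)\ge\frac{8(1+u)}{(2+u)(4+u)}\,\gamma(u)\ge\frac35\gamma(u)\ge\frac35\gamma(L).
\]
If $8\le u\le L$, the second bound and Lemma~\ref{lem:gamma}(b) give $Q(u)\ge u\gamma(u)/L\ge\gamma(L)$.

Finally, $\xi=\omega(2+\omega)$, so the lower bound in~\eqref{eq:burn} yields
\[
\Phi_{k_0}(u)e^{-\delta\ell}\ge e^{-1-\xi\ell-2\omega}\ge e^{-1-\xi(\ell+1)}\ge e^{-1}(4+4L)^{-2\xi}.
\]
As $3/(5e)>1/5$, we conclude that $\E G_K(u)\ge\frac15(4+4L)^{-2\xi}\gamma(L)$ for all $u\in(0,L]$. The law of $K$ does not depend on $u$. Summing with the weights $a_j$ proves~\eqref{eq:main} on average over $K$, and hence for some value of $K$. For the flow, use the time $Z+1/L$. Its expected gain in direction $u$ is exactly $e^{-u/L}Q(u)\ge\gamma(L)/5$.
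\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Theorem~\ref{thm:constant}, it is enough to treat the flow. Take the rescaled eigenvalues to be $x_j=2^{-j}L$ for $0\le j\le J$, where $J$ is chosen so that $1<x_J\le2$. The corresponding eigenvalues $\nu x_j-\mu$ are positive because $\mu\le\nu$. Give $x_j$ the weight $b_j/(1+x_j)$ in~\eqref{eq:gain}, where
\[
b_0=1+L,\qquad (1+x_j)b_j=2b_{j-1}\quad(1\le j\le J).
\]
The weight of $x_0$ is one, so $R_\infty-R^*\ge1$. Since $2x_j=x_{j-1}$, the gain telescopes:
\[
R_\infty-\Rgf(t)=\sum_{j=0}^Jb_j\bigl[2e^{-tx_j}-(1+x_j)e^{-2tx_j}\bigr]=2b_Je^{-tx_J}-(1+L)^2e^{-2tL}\le2b_J.
\]
Using $2^J=L/x_J$ and completing the finite product to an infinite one, we find
\[
b_J=\frac{(1+L)2^J}{\prod_{j=1}^J(1+x_j)}
=\gamma(L)\,\frac{8L(1+L)}{(2+L)(4+L)}\cdot\frac{\prod_{j\ge1}(1+2^{-j}x_J)}{x_J}
\le8\gamma(L)\frac{e^{x_J}}{x_J}\le4e^2\gamma(L).
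\]
So the fraction gained is at most $8e^2\gamma(L)<60\gamma(L)$ at every time.

It remains to arrange $\Sigma=I$. The fraction depends only on the normalized weights. It is continuous in them, uniformly in $t$, because each summand is bounded in $t$. With $\Sigma=I$, the total weight of $x_j$ is its multiplicity times a fixed positive number. Suitable multiplicities therefore approximate the normalized weights as closely as needed.
\end{proof}

\begin{remark}[The loss for large steps is real]
Let $\mu=0$, $L>1$ and $h_i\equiv h=\theta/L$ with $0<\theta\le1/2$. Then $\Phi_k(x)=e^{-khy}$, where $y=-h^{-1}\log(1-hx)$. Put $\kappa=-\theta^{-1}\log(1-\theta)$. Repeat the last proof with the $x_j$ for which $y_j=2^{-j}\kappa L$, stopping at $1<y_J\le2$. The sum telescopes as before. Since $x_0=L$ and $x_j\ge(1-2^{-j-1})y_j$, the fraction gained is at most $120\gamma(\kappa L)\asymp L^{-\log_2\kappa}\gamma(L)$. Both $\log_2\kappa$ and $\xi$ are of order $\theta$, so the exponent in~\eqref{eq:main} has the right order in this range. The endpoint $\theta=1$ must be excluded: if all $u_j=L\ge1$ and $h_1=1/L$, no iterate gains anything.
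\end{remark}

\begin{remark}[Fixed signals]
Suppose that $\mu=0$ and $r=p$. Then part (a) needs no prior. Given a fixed $\beta_*\ne0$, define $L$, $R^*$ and $R_\infty$ using $\sigma^2=\|\beta_*\|_2^2$. Since $\beta_*\beta_*^T\preceq\sigma^2I$, the squared bias at $\beta_*$ is at most the Bayes squared bias. The variances are equal, and both biases tend to zero. Hence~\eqref{eq:main} also holds for the risk at $\beta_*$, for every $\Sigma$.
\end{remark}

\section{Stopping times with guarantees}

We now ask how close the stopped risk comes to $R^*$. For a filter $\Phi$, put
\[
f_\Phi(u)=\frac{(1+u)\Phi(u)-1}{\sqrt u},
\]
and write $f_c$ when $\Phi(u)=e^{-cu}$. Proposition~\ref{prop:risk} gives
\begin{equation}\label{eq:ratio}
R_B(\beta_k)\le R^*+\Bigl(1-\frac{\mu}{\mu^*}\Bigr)\sum_{j\le r}\rho_jf_{\Phi_k}(u_j)^2,
\end{equation}
with equality if $\mu=0$, and likewise for the flow. Let $K_c=\min\{k:s_k\ge c\}$.

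\subsection{Two checkpoints suffice}

\begin{theorem}[Price of early stopping]\label{thm:two}
\leavevmode
\begin{enumerate}
\item[(a)] Let $X$ and $\Sigma$ be arbitrary. For any stable schedule with $\sum_ih_i>0.65$, and with $\bar h=\sup_ih_i$,
\[
\min\bigl\{R_B(\beta_{K_{0.35}}),\,R_B(\beta_{K_{0.65}})\bigr\}\le\Bigl[1+\Bigl(1-\frac{\mu}{\mu^*}\Bigr)\bigl(\sqrt{0.075}+8\bar h\bigr)^2\Bigr]R^*.
\]
For gradient flow, $\min\{\Rgf(0.35),\Rgf(0.65)\}\le[1+0.075(1-\mu/\mu^*)]R^*\le1.075R^*$.
\item[(b)] Let $\mu=0$ and $\Sigma=I$. There is an $X$ for which every iterate of every stable schedule, and gradient flow at every time, has risk greater than $1.074R^*$.
\end{enumerate}
\end{theorem}

Stability gives $\bar h\le1/L$, so the discretization term is small whenever $L$ is large. The two checkpoints use no information about the spectrum or $\Sigma$, and~\eqref{eq:risk} tells us which of them is better. The proof uses two scalar lemmas, which we prove in Appendix~\ref{app:deferred}.

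\begin{lemma}[Discretization]\label{lem:disc}
For each $c>0$ there is a constant $D_c$ with the following property. If $0\le h_i\le\bar h$ for all $i$ and $K_c<\infty$, then $|f_{\Phi_{K_c}}(u)-f_c(u)|\le D_c\bar h$ for $0<u\le1/\bar h$. For $c\ge0.35$ we may take $D_c=8$.
\end{lemma}

\begin{lemma}[Two inequalities]\label{lem:scalar}
For all $u>0$ and $t\ge0$,
\[
\tfrac7{16}f_{0.35}(u)^2+\tfrac9{16}f_{0.65}(u)^2\le0.075
\qquad\text{and}\qquad
0.36f_t(0.8)^2+0.64f_t(8)^2>0.074.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For (a), average~\eqref{eq:ratio} over the two checkpoints with weights $7/16$ and $9/16$. By the two lemmas and Minkowski's inequality, the average of $f_{\Phi_k}(u_j)^2$ is at most $(\sqrt{0.075}+8\bar h)^2$. Now use $\sum_{j\le r}\rho_j\le R^*$. For the flow there is no discretization term.

For (b), let $p=r=89$, with $u_j=8$ for $80$ indices and $u_j=0.8$ for the other $9$. Since $\rho_j=\sigma^2/(1+u_j)$, the two groups carry the fractions $0.64$ and $0.36$ of $R^*$. Lemma~\ref{lem:scalar} gives $\Rgf(t)>1.074R^*$ for all $t$, and Theorem~\ref{thm:constant} extends this to all stable schedules.
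\end{proof}

\begin{remark}[The mean eigenvalue rule]
For $\mu=0$, the heuristic of~\cite{SLR} stops once $s_k>\bar u^{-1}\log(1+\bar u)$, where $\bar u$ is the mean of $u_1,\dots,u_r$. It admits no guarantee of this kind. Take $p=2$, $\Sigma=I$, $(u_1,u_2)=(L,\sqrt L)$ and $h_i\equiv1/L$, and let $L\to\infty$. The rule stops with $s_k=O(L^{-1}\log L)$, so $\Phi_k(u_2)\ge1-s_k\sqrt L\to1$. Its risk is then at least $(1-o(1))\sigma^2$, whereas $R^*\le2\sigma^2/\sqrt L$.
\end{remark}

\subsection{Can large or negative steps do better?}

Suppose now that $\mu=0$ and that we must commit to a single iterate, knowing only $\mu^*$ and $L$. In exchange, we drop all restrictions on the learning rates. Define
\[
\mathcal V(k,L)=\inf_{\eta_1,\dots,\eta_k\in\mathbb R}\ \sup_{X,\Sigma:\,u_1\le L}\frac{R_B(\beta_k)}{R^*},
\qquad
C_*=1+\min_{c>0}\,\sup_{u>0}f_c(u)^2.
\]
The number $C_*$ is the constant that Sheng and Ali~\cite{SA} evaluated numerically as $1.0786$. We verify in Appendix~\ref{app:minimax} that $C_*>1.078$.

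\begin{theorem}[Minimax schedules]\label{thm:minimax}
For all $k\ge1$ and $L\ge13$,
\[
\mathcal V(k,L)-C_*\ \asymp\ \frac1k+\frac{L}{k^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. The lower bound uses only that $\Phi_k$ is a polynomial of degree at most $k$ with real zeros and $\Phi_k(0)=1$.

\begin{remark}[What long steps achieve]
No schedule fixed in advance reaches $C_*$, whatever its length or signs. So the second checkpoint in Theorem~\ref{thm:two} is necessary. Long steps do save time. For $0<\delta\le1$, the ratio $C_*+\delta$ takes $\Theta(1/\delta+\sqrt{L/\delta})$ iterations, while a stable schedule needs at least $0.35L$ iterations to reach the first checkpoint.
\end{remark}

\section{Future work and conclusions}

We gave quantitative forms of both parts of the early stopping theorem of~\cite{SLR}. For small steps, the guaranteed share of the ridge gain is of order $\gamma(L)$, and the worst-case price relative to ridge regression is between $7.4\%$ and $7.5\%$. Among stable schedules, constant learning rates are best.

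Several questions remain. We have located the worst-case price only to within $0.001$, and we have not found the best exponent of $L$ lost to large steps in~\eqref{eq:main}. Our stopping times assume that $\mu^*$ is known, and it would be useful to account for its estimation. Finally, Theorem~\ref{thm:constant} relies on the spherical prior. For signals aligned with the top eigendirections the ideal filter need not be log-convex, and other schedules may then be preferable.

\appendix

\section{Deferred proofs}\label{app:deferred}

\subsection{Proof of Lemma~\ref{lem:disc}}

Write $K=K_c$. Since $s_K\ge c$, we have $\Phi_K(u)\le e^{-cu}$. For the other direction, use $1-z\ge e^{-z}(1-z^2)$ for $z\in[0,1]$ on the first $K-1$ factors. As $s_{K-1}<c$, this gives
\[
\Phi_K(u)\ge e^{-cu}(1-h_Ku)\prod_{i<K}(1-h_i^2u^2)\ge e^{-cu}\bigl(1-\bar hu-c\bar hu^2\bigr).
\]
So we may take $D_c=\sup_{u>0}\sqrt u\,(1+u)(1+cu)e^{-cu}$, which is finite and decreasing in $c$. For $c=0.35$, expand the product and apply $u^be^{-cu}\le(b/(ec))^b$ with $b=\frac12,\frac32,\frac52$. This yields $D_{0.35}\le0.73+2.68+3.92<8$. \qed

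\subsection{Proof of Lemma~\ref{lem:scalar}}

\paragraph{The first inequality.}
Let $F_c(u)=(1+u)e^{-cu}$. We must show that
\[
\Delta(u):=0.075u-\tfrac7{16}\bigl(F_{0.35}(u)-1\bigr)^2-\tfrac9{16}\bigl(F_{0.65}(u)-1\bigr)^2\ge0.
\]
The function $F_c$ increases up to $u=1/c-1$ and then decreases. Its maximum $e^{c-1}/c$ is below $1.492$ for $c=0.35$ and below $1.085$ for $c=0.65$. In particular $|F_c-1|\le1$, which settles $u\ge14$.

On $[0,14]$ we interpolate. If $\Delta''\le2\chi^2$ on $[x,y]$, then for $s\in[0,1]$,
\[
\Delta((1-s)x+sy)\ge(1-s)\Delta(x)+s\Delta(y)-\chi^2(y-x)^2s(1-s).
\]
For $A,B\ge0$ we have $(1-s)A+sB\ge s(1-s)(\sqrt A+\sqrt B)^2$. Hence $\Delta\ge0$ on $[x,y]$ provided that $\Delta(x),\Delta(y)\ge0$ and
\begin{equation}\label{eq:test}
\sqrt{\Delta(x)}+\sqrt{\Delta(y)}\ge\chi\,(y-x).
\end{equation}

To find $\chi$, put $w_c=(1-F_c)F_c''$, so that $\Delta''/2\le\frac7{16}w_{0.35}+\frac9{16}w_{0.65}$. The function $F_c''(u)=c(c+cu-2)e^{-cu}$ increases up to $u=3/c-1$, where it equals $ce^{c-3}$, and then decreases to zero. The ranges of $1-F_c$ and $F_c''$ on an interval are therefore determined by the endpoints and these maxima. Multiplying the ranges gives the following upper bounds, and hence the listed values of $\chi$.
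\begin{center}
\begin{tabular}{lccccc}
\toprule
interval & $[0,0.6]$ & $[0.6,3]$ & $[3,8]$ & $[8,9]$ & $[9,14]$\\
\midrule
$w_{0.35}\le$ & $0.297\cdot0.578$ & $0.492\cdot0.409$ & $0.400\cdot0.074$ & $0.572\cdot0.025$ & $0.023$\\
$w_{0.65}\le$ & $0.085\cdot0.878$ & $0.085\cdot0.423$ & $0.062$ & $0.014$ & $0.009$\\
$\chi$ & $0.35$ & $0.33$ & $0.22$ & $0.13$ & $0.13$\\
\bottomrule
\end{tabular}
\end{center}
Direct evaluation gives the following values of $1000\sqrt{\Delta(u)}$, rounded down.
\begin{center}
\begin{tabular}{lccccccccccc}
\toprule
$u$ & 0 & 0.2 & 0.4 & 0.6 & 0.8 & 0.9 & 1 & 1.2 & 1.6 & 2 & 3\\
value & 0 & 84 & 76 & 50 & 20 & 13 & 24 & 55 & 115 & 162 & 225\\
\midrule
$u$ & 4 & 5 & 6 & 7 & 7.5 & 8 & 8.5 & 9 & 10 & 12 & 14\\
value & 232 & 207 & 163 & 107 & 77 & 48 & 27 & 39 & 104 & 244 & 379\\
\bottomrule
\end{tabular}
\end{center}
Every consecutive pair satisfies~\eqref{eq:test}, which proves the inequality.

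\paragraph{The second inequality.}
With $z=e^{-0.8t}$, the left side is
\[
H(z)=0.45(1.8z-1)^2+0.08(9z^{10}-1)^2.
\]
By Descartes' rule of signs, $H'(z)=-1.62+2.916z-14.4z^9+129.6z^{19}$ has at most three positive zeros. Its signs at $0.60$, $0.62$, $0.73$ and $0.74$ are $-,+,-,+$. So the minimum of $H$ on $[0,\infty)$ is attained at a critical point $z_0$ in $(0.60,0.62)$ or in $(0.73,0.74)$.

On $[0,0.74]$ we have $H''(z)=2.916-129.6z^8(1-19z^{10})<3$. Thus $H(z_0)\ge H(z)-\frac32(z-z_0)^2$ for $z$ in this interval. One of the points $0.61$ and $0.74$ is within $0.01$ of $z_0$, and $H$ exceeds $0.0743$ at both. Therefore $H(z_0)>0.0743-0.00015>0.074$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

In this proof, $C$ denotes an absolute constant that may change from line to line. For a schedule with filter $\Phi=\Phi_k$, let $\mathcal E=\sup_{0<u\le L}|f_\Phi(u)|$. By the equality case of~\eqref{eq:ratio}, the worst-case ratio of the schedule is $1+\mathcal E^2$; designs with $p=1$ already approach it.

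\paragraph{The extremal points.}
For $0<c<1$, the function $f_c$ is first positive and then negative, and it tends to zero at $0$ and at $\infty$. Let $A(c)=\sup f_c$ and $B(c)=\sup(-f_c)$. Both are continuous on $(0,1]$, since $\partial_cf_c(u)$ is bounded uniformly in $u$, locally in $c$. The function $A$ decreases from $\infty$ to $A(1)=0$, while $B$ is positive and increasing, with $B(1)\le1$. So $A(c_*)=B(c_*)=:d_*\le1$ for some $c_*\in(0,1)$, and $C_*=1+d_*^2$. Choose $u_-<u_+$ with
\[
f_{c_*}(u_-)=d_*,\qquad f_{c_*}(u_+)=-d_*.
\]
We have $f_{0.457}(0.68)>0.28$ and $f_{0.457}(9.8)<-0.28$. Since $f_c$ decreases in $c$, it follows that $d_*>0.28$ and $C_*>1.078$. Also $d_*<u_+^{-1/2}$, so $u_+<13\le L$.

\paragraph{Lower bound.}
We use two inequalities of Bernstein~\cite{BE}. If a polynomial $q$ of degree at most $m$ satisfies $|q|\le1$ on $[-1,1]$, then $|q'(0)|\le m$. Moreover, $|q(w)|\le e^{mx}$ for $w\in\mathbb C$, where $x\ge0$ is defined by $2\cosh x=|w-1|+|w+1|$. We also note that
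\begin{equation}\label{eq:envelope}
|\Phi(u)|\le\frac{1+\mathcal E\sqrt u}{1+u}\qquad(0\le u\le L).
\end{equation}

Let $\delta_0\le1$ be a sufficiently small positive absolute constant. We claim that
\begin{equation}\label{eq:claim}
\mathcal E\le d_*+\delta\ \text{ and }\ 0<\delta\le\delta_0\quad\Longrightarrow\quad\delta\gtrsim\frac1k+\frac L{k^2}.
\end{equation}
A zero $u\in(0,L]$ of $\Phi$ satisfies $u^{-1/2}\le\mathcal E$. Since $d_*<u_+^{-1/2}$, there is no zero in $(0,u_+]$ when $\delta_0$ is small. All factors $1-h_iu$ are then positive on this interval, and we can define
\[
\alpha(u)=-\frac{\log\Phi(u)}{u}=\sum_i\int_0^1\frac{h_i}{1-h_iuy}\,dy.
\]
The bound on $\mathcal E$ gives $\Phi(u_-)\le e^{-c_*u_-}+\delta$ and $\Phi(u_+)\ge e^{-c_*u_+}-\delta$. Hence $\alpha(u_-)\ge c_*-C\delta$ and $\alpha(u_+)\le c_*+C\delta$. Subtracting, we get
\[
C\delta\ge\sum_i\int_0^1\frac{h_i^2(u_+-u_-)y}{(1-h_iu_+y)(1-h_iu_-y)}\,dy\ge\frac{u_+-u_-}{2}\sum_i\frac{h_i^2}{(1+|h_i|u_+)^2}.
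\]
For small $\delta_0$ this forces $|h_i|u_+\le1/2$ for all $i$, and then $\sum_ih_i^2\le C\delta$. It also follows that $\alpha(u_-)-\sum_ih_i\le u_-\sum_ih_i^2\le C\delta$. Thus, for small $\delta_0$,
\begin{equation}\label{eq:moments}
\sum_ih_i^2\le C\delta,\qquad \sum_i|h_i|\ge\frac{c_*}{2}.
\end{equation}

Next we show that much of the second sum comes from few steps. By~\eqref{eq:envelope}, $|\Phi|\le2$ on $[0,L]$. Apply Bernstein's second inequality with $w=1-2z/L$. Since $1+x^2/2\le\cosh x\le1+2|z|/L$, we obtain
\[
|\Phi(z)|\le2\exp\bigl(2k\sqrt{|z|/L}\bigr)\qquad(z\in\mathbb C).
\]
Reorder the steps so that $|h_1|\ge\dots\ge|h_k|$. If $h_j\ne0$, take $z$ purely imaginary with $|z|=e^2/|h_j|$. As the steps are real, every factor of $\Phi(z)$ has modulus at least one, and the first $j$ have modulus at least $e^2$. Therefore $j\le2j-\log2\le2ek/\sqrt{L|h_j|}$, which gives
\[
|h_j|\le\frac{30\,\Gamma}{j^2},\qquad\text{where }\Gamma=\frac{k^2}{L}.
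\]
Summing over $j$ and using~\eqref{eq:moments} shows that $120\Gamma/c_*\ge1$. So $J=\lceil120\Gamma/c_*\rceil$ is at most $240\Gamma/c_*$, and $\sum_{j>J}|h_j|\le30\Gamma/J\le c_*/4$. The first $\min\{J,k\}$ steps thus have absolute values summing to at least $c_*/4$. By Cauchy--Schwarz,
\[
C\delta\ge\sum_ih_i^2\ge\frac{c_*^2}{16\min\{J,k\}}\gtrsim\frac1k+\frac L{k^2}.
\]
This proves~\eqref{eq:claim}. Letting $\delta\to0$ shows that $\mathcal E>d_*$ for every schedule. Taking $\delta=\mathcal E-d_*$ proves the lower bound when $\mathcal E\le d_*+\delta_0$.

Suppose instead that $\mathcal E>d_*+\delta_0$. By~\eqref{eq:envelope}, the polynomial $y\Phi(y^2)$ is bounded by $1/2+\mathcal E\le3\mathcal E$ on $[-\sqrt L,\sqrt L]$. Its derivative at zero is one, so Bernstein's first inequality gives $\sqrt L\le3(2k+1)\mathcal E$. Hence $\mathcal E^2-d_*^2\gtrsim\mathcal E^2\gtrsim1+L/k^2$, as required.

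\paragraph{Upper bound.}
Given an integer $m\ge1$ and $L'\ge L$, put $N=2m+1$ and define $W$ by
\[
W(L'\sin^2\varphi)=\frac{\sin N\varphi}{N\sin\varphi}=\frac1N\sum_{j=-m}^m\cos2j\varphi.
\]
This is a polynomial of degree $m$ with $W(0)=1$ and zeros $L'\sin^2(\pi j/N)$ for $1\le j\le m$. It is therefore the filter of $m$ positive steps, whose sum is
\[
b=-W'(0)=\frac{N^2-1}{6L'}=\frac{2m(m+1)}{3L'}.
\]
The two formulas for $W$, together with $1-\cos2j\varphi\le2j^2\sin^2\varphi$, show that on $(0,L']$,
\begin{equation}\label{eq:W}
|W(u)|\le1,\qquad 1-W(u)\le bu,\qquad W(u)^2\le\frac{L'}{N^2u}\le\frac1{6bu}.
\end{equation}

First let $k^2\ge3L$. Take $m=\lceil3L/k\rceil\le k$, $q=\lfloor k/m\rfloor\ge k/(2m)$ and $L'=2qm(m+1)/(3c_*)\ge km/3\ge L$. Then $b=c_*/q<1$. Repeat the block of $m$ steps $q$ times and pad with zero steps, so that $\Phi=W^q$. The steps sum to $c_*$ and each is at most $b$. For $u\le1/b$, Lemma~\ref{lem:disc} gives $|f_\Phi(u)|\le d_*+C/q$. For $1/b\le u\le L$, \eqref{eq:W} gives
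\[
|f_\Phi(u)|\le u^{-1/2}+2\sqrt u\,(6bu)^{-q/2}\le\sqrt{c_*/q}+2\sqrt{q/c_*}\;6^{-q/2}.
\]
The right side tends to zero as $q\to\infty$, so it too is at most $d_*+C/q$ for all $q\ge1$. Hence $\mathcal E^2-d_*^2\le C/q$, and $1/q\le2m/k\le2/k+6L/k^2$.

Now let $k^2<3L$. Take $m=k$, $L'=L$ and $\Phi=W$, so that $b<4$. By~\eqref{eq:W}, $|f_\Phi(u)|\le5$ for $u\le1$, and $|f_\Phi(u)|\le1+2\sqrt L/N$ for $1\le u\le L$. Thus $\mathcal E^2\lesssim1+L/k^2\lesssim L/k^2$. \qed

\section{Properties of the function \texorpdfstring{$\gamma$}{gamma}}\label{app:gamma}

Recall the function $\gamma$ from~\eqref{eq:gamma}, and that $M(u)=\prod_{j\ge2}(1+2^{-j}u)^{-1}$.

\begin{lemma}\label{lem:gamma}
\leavevmode
\begin{enumerate}
\item[(a)] For $L\ge1$, we have $\gamma(L)\asymp L^{(5-\log_2L)/2}$.
\item[(b)] The function $u\gamma(u)$ is decreasing on $[8,\infty)$.
\item[(c)] For $u,\delta\ge0$, we have $M((1+\delta)u)\ge e^{-\delta\log_2(1+u)}M(u)$.
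\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $g(L)=\gamma(L)/L^{(5-\log_2L)/2}$. Doubling $L$ multiplies the numerator by $4/(L+4)$ and the denominator by $4/L$. So $g(2L)=g(L)/(1+4/L)$. The function $g$ is continuous and positive on $[1,2]$, and $\prod_{j\ge0}(1+4\cdot2^{-j})$ converges. Hence $g\asymp1$ on $[1,\infty)$.

For (b), if $u\ge8$, then
\[
u\,\frac{d}{du}\log\bigl(u\gamma(u)\bigr)=1-\sum_{j\ge3}\frac{u}{2^j+u}\le1-\frac12-\frac13-\frac15<0.
\]

For (c), we have
\[
\log\frac{M(u)}{M((1+\delta)u)}=\sum_{j\ge2}\log\Bigl(1+\frac{\delta u}{2^j+u}\Bigr)\le\delta\int_0^\infty\frac{u}{2^y+u}\,dy=\delta\log_2(1+u).\qedhere
\]
\end{proof}

\end{document}
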